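\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{problem}[definition]{Problem}
\newtheorem{remark}[definition]{Remark}
\newtheorem{lemma}[definition]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hK}{\widehat{K}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\ou}{\overline{u}}

\begin{document}

\title{Optimality of strip harvesting for a sessile population\\
with smoothed space-mean recruitment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve a singular stochastic control problem for a nonlinear population
equation with space-mean dynamics in dimensions two and three. Offspring are
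spread over a ball of radius $\theta$, diffuse for a time
$\tau\geq\theta^{2}/9$, and settle on vacant ground. There is no natural
mortality, and the noise vanishes on empty and on full ground. If the adults do
not move and the habitat is an initially full torus of matching size, then for
every horizon the optimal controls are exactly those that keep empty a family
of parallel strips of a definite width, alternating with reserves of the same
width. For moderate noise and log-integrable initial data, this strategy is
asymptotically optimal over long horizons, also when the adults diffuse slowly
or the habitat is a large bounded domain. The main step is the exact solution
of a continuum maximum cut problem, without perimeter penalty, for an explicit
class of radial kernels. For the unsmoothed disc mean we prove only that strips
give more than $99\%$ of the optimal yield.
\end{abstract}

\section{Introduction}

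Suppose that a population of shellfish lives on the bed of a lake $D$, and that
we may remove any amount of it at any place and time. Which parts of the lake
should be harvested, and which should be left to reseed the rest?

Let $u(t,x)\in[0,1]$ be the occupied fraction of the ground. We model it by
\begin{equation}\label{spde}
\left\{
\begin{array}{l}
du(t,x)=\big[\kappa\Delta u+\alpha(1-u)\,\ou\,\big]dt
+u(1-u)\,\beta(x)\cdot dB(t)-\xi(dt,dx),\\[2pt]
u(0^{-},x)=u_{0}(x).
\end{array}\right.
\end{equation}
Here $\alpha>0$ and $\kappa\geq0$ are constants, $B$ is an $m$-dimensional
Brownian motion, and the singular control $\xi$ is the harvested biomass. The
space mean $\ou=K*u$ is the supply of offspring, and the factor $1-u$ is the
chance that an offspring finds room. Our main example is
\begin{equation}\label{kernel}
K=K_{\theta,\tau}=e^{\frac{\tau}{2}\Delta}G_{\theta},
\end{equation}
where $G_{\theta}$ is the uniform probability density on the ball
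$\{|y|<\theta\}$. Thus offspring are released over a ball and then diffuse for
a time $\tau$, which is treated as instantaneous on the time scale of the
adults. The performance functional is the expected harvest plus the expected
change of the stock,
\begin{equation}\label{J}
J_{T}(\xi)=\E\Big[\xi(T,D)+\int_{D}u(T,x)dx\Big]-\int_{D}u_{0}(x)dx ,
\end{equation}
where $\xi(T,D)$ is the total amount removed during $[0,T]$.

\begin{remark}\rm
Population SPDEs driven by the ball mean $G_{\theta}*u$ were introduced in
\cite{AHMO}. Their singular control is the subject of Agram, Hilbert and
{\O}ksendal \cite{AHO}, which is our starting point. That paper gives maximum
principles and applies them to a linear equation; see \cite{HLT} for a recent
maximum principle in infinite dimensions. Equation \eqref{spde} adds crowding
to the growth term $\alpha\ou$, as in the contact models of \cite{Mo}. The
problem is then not concave, and first order conditions cannot certify an
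optimum. Without space, the long-run problem is solved by a threshold
\cite{AH}. Whether reserves can outperform uniform harvesting, and how to lay
them out, has been much discussed in ecology \cite{HB,N,GGSC}.
\end{remark}

A strategy that keeps the population spatially uniform earns at most $\alpha/4$
per unit volume and time. We prove that for $d\in\{2,3\}$,
$\tau\geq\theta^{2}/9$ and $\kappa=0$ the best possible rate is a larger
constant $\alpha Y_{*}$. On an initially full torus of matching size it is
attained by clearing parallel strips, and in no other way. So the model
singles out no direction, but every optimal strategy does. Other initial data,
small $\kappa>0$ and bounded lakes are treated, for moderate noise, with
explicit error terms. We do not prove exact optimality for
$\tau<\theta^{2}/9$. For $\tau=0$ and $d=2$, Theorem \ref{tophat} shows that
strips lose less than $1\%$.

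The control problem reduces to the following one, in which $\langle\cdot\rangle$
denotes the spatial average of a periodic function:
\begin{equation}\label{cut}
\text{maximise }\ \Y(u)=\big\langle(1-u)\,K*u\big\rangle\ \text{ over all
periodic }u:\R^{d}\to[0,1].
\end{equation}
This is the maximum cut problem for $\R^{d}$ with edge weights $K(x-y)$. It is
also the ground state problem of a mean-field antiferromagnet, whose minimisers
are non-uniform when $\hK$ takes negative values \cite{GP}. The last section
solves \eqref{cut} for $d\in\{2,3\}$ under condition (H) below.

\begin{remark}\rm
Strips are known to solve \eqref{cut} when $K$ is the uniform measure on a
circle in the plane \cite{BHMR}. They are also extremal for a particular sign
energy built from the heat semigroup \cite{X2}. For isotropic energies that
contain the perimeter, optimality of strips was proved by Daneri and Runa
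\cite{DR} near a critical coupling, and by Reggiani \cite{R} and in \cite{X1}
for Coulomb and Yukawa interactions.

Like \cite{R}, we compare the energy with a radial kernel chosen to be exact on
strips. Ours comes from Beurling--Selberg interpolation \cite{V}, used in the
manner of linear programming bounds \cite{CE}. In \eqref{cut}, however, there
is no perimeter with which to control the comparison kernel. Its place is taken
by the triangle inequality for variograms of sets \cite{Ma}. The central step,
Lemma \ref{cert}, writes the comparison kernel as a positive superposition of
such inequalities.
\end{remark}

\section{The optimization problem}

Let $d\in\{2,3\}$ and let $D$ be a flat torus, the quotient of $\R^{d}$ by an
arbitrary lattice. We write $(\cdot,\cdot)$ for the inner product of
$L^{2}(D)$. Let $K$ be a radial probability density on $\R^{d}$, and put
$\hK(k)=\int K(y)\cos(ky_{1})dy$ for $k\in\R$. Let $u_{0}:D\to[0,1]$ and
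$\beta:D\to\R^{m}$ be bounded and measurable. The filtration satisfies the
usual conditions.

\begin{definition}\rm
An \emph{admissible control} is an adapted, nondecreasing, right-continuous
process $\xi(t,\cdot)$ of finite nonnegative measures on $D$, together with a
progressively measurable $L^{2}(D)$-valued process $u$ with $0\leq u\leq1$,
such that for every smooth $\phi$ and every $t\geq0$, a.s.,
\begin{align}
(u(t),\phi)={}&(u_{0},\phi)+\int_{0}^{t}\big[\kappa(u,\Delta\phi)
+\alpha((1-u)\ou,\phi)\big]ds\nonumber\\
&+\int_{0}^{t}(u(1-u)\beta,\phi)\cdot dB(s)-\int_{D}\phi(x)\,\xi(t,dx).
\label{weak}
\end{align}
\end{definition}

\begin{definition}\rm
A \emph{strip pattern of width $w$} is a set
$A=\{x:\cos(\pi(x\cdot\nu-c)/w)>0\}$ with $|\nu|=1$ and $c\in\R$. It
\emph{fits} $D$ if it is periodic under the lattice of $D$. For example, such a
pattern fits every cubic torus whose side is a multiple of $2w$.
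\end{definition}

By the Fourier series of the square wave, a strip pattern of width $w$ has
\[
\Y(\one_{A})=Y(w):=\frac14-\frac{2}{\pi^{2}}\sum_{n=1,3,5,\dots}
\frac{\hK(n\pi/w)}{n^{2}} .
\]
Throughout this section we assume that $\hK$ has one dominant negative well, in
the following sense.

\begin{description}
\item[(H)] $\hK\in C^{2}$, and there is $k_{0}>0$ with $\hK(k_{0})<0$ and
$\hK'(k_{0})=0$ such that $f(t)=\hK(k_{0}t)/\hK(k_{0})$ satisfies:
\begin{description}
\item[(H1)] $I=\{t\geq0:f(t)>1/20\}$ is an interval, and $(\log f)''\leq-3$ on
$I$;
\item[(H2)] $|f^{(i)}(t)|\leq(4t)^{i}e^{-t^{2}}$ for $t\geq2.4$ and $i=0,1,2$.
\end{description}
\end{description}
The next result is proved in Section 4.

\begin{theorem}[Maximum cut]\label{main}
Let $d\in\{2,3\}$ and assume {\rm(H)}. Then $Y$ has a unique maximiser $w_{*}$,
and with $Y_{*}=Y(w_{*})$,
\[
\Big|\frac{\pi}{k_{0}w_{*}}-1\Big|<3\cdot10^{-4},\qquad
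Y_{*}\geq\frac14+\frac15|\hK(k_{0})| .
\]
On every flat torus, every measurable $u$ with values in $[0,1]$ satisfies
$\Y(u)\leq Y_{*}$. Equality holds if and only if $u=\one_{A}$ a.e.\ for a strip
pattern $A$ of width $w_{*}$. Such a pattern satisfies $K*\one_{A}\geq0.22$.
\end{theorem}

\subsection{A sufficient condition for optimality}

\begin{theorem}[Strips are optimal]\label{suff}
Let $d\in\{2,3\}$ and assume {\rm(H)}.
\begin{description}
\item[(i)] For all $D,T,\kappa,\beta,u_{0}$, every admissible control satisfies
\begin{equation}\label{upper}
J_{T}(\xi)\leq\alpha Y_{*}|D|T .
\end{equation}
\end{description}
Suppose in addition that a strip pattern $A$ of width $w_{*}$ fits $D$.
\begin{description}
\item[(ii)] If $\kappa=0$ and $u_{0}\equiv1$, then for all $T$ and $\beta$
equality holds in \eqref{upper} for
\begin{equation}\label{policy}
\widehat\xi(t,dx)=\one_{A^{c}}(x)\big(1+\alpha t\,K*\one_{A}(x)\big)dx,
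\qquad \widehat u(t)=\one_{A}.
\end{equation}
\item[(iii)] If $|\beta|^{2}\leq\alpha/3$, $\log u_{0}\in L^{1}(D)$ and
$0\leq\kappa\leq\alpha w_{*}^{2}/4$, then the control $\widehat\xi$ that
removes everything outside $A$, and nothing else, is admissible, and
\[
J_{T}(\widehat\xi)\geq\alpha Y_{*}|D|T-20\int_{D}|\log u_{0}|dx
-40\,\frac{\sqrt{\alpha\kappa}}{w_{*}}\,|D|T .
\]
\end{description}
\end{theorem}

\dproof
Taking $\phi=1$ in \eqref{weak} gives
\begin{equation}\label{balance}
J_{T}(\xi)=\alpha|D|\,\E\int_{0}^{T}\Y(u(t))dt .
\end{equation}
Hence (i) follows from Theorem \ref{main}. So does (ii), because
\eqref{policy} satisfies \eqref{weak}. We prove (iii) in two steps. For
$0<h\leq w_{*}/2$ put $\zeta_{h}=\min(1,\operatorname{dist}(\cdot,A^{c})/h)$.

\emph{Step 1: construction of the control.} Consider \eqref{spde} without
control in $A$, with initial value $u_{0}\one_{A}$, with $u=0$ outside $A$, and
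with Dirichlet boundary conditions if $\kappa>0$. In the nonlinear terms
replace $u$ by $(u\vee0)\wedge1$. These terms are then Lipschitz on $L^{2}(A)$.
So there is a unique continuous $L^{2}(A)$-valued solution, and it lies in
$L^{2}(\Omega\times[0,T];H_{0}^{1}(A))$ if $\kappa>0$. See \cite{P} for this
theory and for the It\^{o} formula. The reaction term is nonnegative and
vanishes where $u\geq1$, and the noise vanishes where $u\notin(0,1)$. The
It\^{o} formula for $\|u^{-}\|^{2}$ and $\|(u-1)^{+}\|^{2}$ therefore gives
$0\leq u\leq1$.

Define $\widehat\xi$ by \eqref{weak}. If $\kappa=0$, it has the nondecreasing
density $\one_{A^{c}}(u_{0}+\alpha\int_{0}^{t}\ou\,ds)$. If $\kappa>0$, let
$\phi\geq0$ be smooth and test the equation in $A$ with $\phi\zeta_{h}$. We
have
\[
-\int\nabla u\cdot\nabla(\phi\zeta_{h})=-\int\zeta_{h}\nabla u\cdot\nabla\phi
-\int\nabla(u\phi)\cdot\nabla\zeta_{h}+\int u\,\nabla\phi\cdot\nabla\zeta_{h}.
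\]
As $h\to0$, the first term tends to $(u,\Delta\phi)$. The second is $-h^{-1}$
times the surface integral of $u\phi$ over
$\{\operatorname{dist}(\cdot,A^{c})=h\}$, so it is nonpositive. The third is
bounded by $C\int_{\{0<\zeta_{h}<1\}}|\nabla u|$, which tends to $0$. Thus the
increments of $\widehat\xi$ are nonnegative distributions, hence measures, and
$\widehat\xi$ is admissible.

\emph{Step 2: the reserves fill up.} Let $\zeta=\one_{A}$ if $\kappa=0$, and
otherwise let $\zeta=\zeta_{h}$ with $h=\sqrt{\kappa/\alpha}$. Terms containing
$\kappa$ are omitted when $\kappa=0$. For $\varepsilon>0$, completing the
square gives
$-\nabla u\cdot\nabla(\zeta^{2}/(u+\varepsilon))\geq-|\nabla\zeta|^{2}$. Since
$|\beta|^{2}\leq\alpha/3$, the It\^{o} formula yields
\begin{align*}
\E\int\zeta^{2}\log(u(t)+\varepsilon)\geq{}&-\int|\log u_{0}|
-\kappa t\int|\nabla\zeta|^{2}\\
&+\alpha\,\E\int_{0}^{t}\!\!\int_{A}\Big[\zeta^{2}
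\frac{(1-u)\ou}{u+\varepsilon}-\frac{1-u}{6}\Big]dx\,ds .
\end{align*}
The right side is bounded below uniformly in $\varepsilon$. So $u(t)>0$ a.e.\
in $A$, a.s. Letting $\varepsilon\to0$ and using $\log u\leq0$, we get
\begin{equation}\label{entropy}
\alpha\,\E\int_{0}^{T}\!\!\int_{A}\Big[\zeta^{2}\frac{(1-u)\ou}{u}
-\frac{1-u}{6}\Big]dx\,dt\leq\int|\log u_{0}|+\kappa T\int|\nabla\zeta|^{2}.
\end{equation}
The kernel is symmetric, and for $x,y\in A$,
\[
\zeta(x)^{2}\frac{u(y)}{u(x)}+\zeta(y)^{2}\frac{u(x)}{u(y)}\geq
2\zeta(x)\zeta(y).
\]
Hence $\int_{A}\zeta^{2}\ou/u\geq(\zeta,K*\zeta)\geq\int_{A}K*\one_{A}
-2\int_{A}(1-\zeta)$. Also $\int\zeta^{2}\ou\leq\int_{A}u\,K*\one_{A}$.
Subtracting,
\begin{equation}\label{symm}
\int_{A}\zeta^{2}\frac{(1-u)\ou}{u}\geq\int_{A}(1-u)\,K*\one_{A}
-2\int_{A}(1-\zeta).
\end{equation}
Now $K*\one_{A}-\frac16\geq\frac1{20}$ by Theorem \ref{main}. Moreover
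$\int|\nabla\zeta_{h}|^{2}=|D|/(w_{*}h)$ and
$\int_{A}(1-\zeta_{h})=|D|h/(2w_{*})$. So \eqref{entropy} and \eqref{symm} give
\[
\frac{\alpha}{20}\,\E\int_{0}^{T}\|u(t)-\one_{A}\|_{L^{1}}dt\leq
\int|\log u_{0}|+\frac{2\sqrt{\alpha\kappa}}{w_{*}}|D|T .
\]
The gradient of $\Y$ is $1-2\ou\in[-1,1]$, so
$|\Y(u)-\Y(\one_{A})|\leq\langle|u-\one_{A}|\rangle$. Now (iii) follows from
\eqref{balance}.
\fproof

\subsection{A necessary condition for optimality}

\begin{theorem}[Only strips are optimal]\label{nec}
Let $d\in\{2,3\}$, assume {\rm(H)}, and suppose that the set $\mathcal S$ of
strip patterns of width $w_{*}$ that fit $D$ is nonempty.
\begin{description}
\item[(i)] Let $\kappa=0$ and $u_{0}\equiv1$, and let $\xi$ maximise $J_{T}$.
Then, a.s., there is $A\in\mathcal S$ such that $\xi(t,\cdot)$ is given by
\eqref{policy} for all $t<T$.
\item[(ii)] For every $\varepsilon>0$ there is $\delta>0$, depending only on
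$\varepsilon$, $K$ and $D$, such that for all $T,\kappa,\beta,u_{0}$, every
admissible control with $J_{T}(\xi)\geq\alpha(Y_{*}-\delta)|D|T$ satisfies
\[
\frac1T\,\E\int_{0}^{T}\inf_{A\in\mathcal S}\big\langle|u(t)-\one_{A}|
\big\rangle\,dt\leq\varepsilon .
\]
\end{description}
\end{theorem}

A harvest at time $T$ itself does not change \eqref{J}, so (i) describes all
optimal controls. By Theorem \ref{suff}(iii), and under its assumptions, part
(ii) applies to all nearly optimal controls when $T$ is large and $\kappa$ is
small.\medskip

\dproof
(i) By \eqref{balance} and Theorems \ref{main} and \ref{suff}(ii), a.s.\
$u(t)=\one_{A(t)}$ with $A(t)\in\mathcal S$ for a.e.\ $t<T$. Then the
stochastic integral in \eqref{weak} vanishes, so $u(t)\leq u(s)+\alpha(t-s)$
for a.e.\ $s<t<T$. If $t-s<1/\alpha$, this forces $A(t)\subset A(s)$ up to a
null set. Both sets have measure $|D|/2$, so they coincide. Hence $A(t)$ is
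a.e.\ constant, and \eqref{weak} and right-continuity determine $\xi$.

(ii) Write $\rho(u)\in[0,1]$ for the infimum in the statement. Suppose that
$\Y(u_{n})\to Y_{*}$ and that $u_{n}\to u$ weakly in $L^{2}(D)$. Convolution
with $K$ is compact, so $\Y(u)=Y_{*}$ and $u=\one_{A}$ with $A\in\mathcal S$.
Then
\[
\langle|u_{n}-\one_{A}|\rangle=\langle(1-u_{n})\one_{A}+u_{n}\one_{A^{c}}
\rangle\to0 .
\]
By weak compactness there is thus $\delta'>0$ such that
$\Y(u)\geq Y_{*}-\delta'$ implies $\rho(u)\leq\varepsilon/2$. Consequently
$\rho(u)\leq\varepsilon/2+(Y_{*}-\Y(u))/\delta'$ for all $u$. Take
$\delta=\varepsilon\delta'/2$ and use \eqref{balance}.
\fproof

\section{Application to optimal harvesting}

We now take the kernel \eqref{kernel}. Besides tori we allow a \emph{lake},
that is, a bounded open set $D\subset\R^{d}$. In a lake we take $\kappa=0$,
extend $u$ by zero outside $D$, and use \eqref{weak} with
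$\phi\in C^{\infty}(\R^{d})$. The loss of offspring across the shore is
measured by
\[
\Pi(D)=\int_{D}\int_{D^{c}}K(x-y)\,dy\,dx .
\]
Note that $\Pi(RD)/|RD|\to0$ as $R\to\infty$.

\begin{problem}
Maximise \eqref{J} over the admissible controls when $K=K_{\theta,\tau}$.
\end{problem}

\begin{lemma}\label{ball}
If $d\in\{2,3\}$ and $\tau\geq\theta^{2}/9$, then $K_{\theta,\tau}$ satisfies
{\rm(H)}.
\end{lemma}

\dproof
By scaling we may take $\theta=1$. Then $\hK(k)=\hG(k)e^{-\tau k^{2}/2}$, where
$\hG(k)=2J_{1}(k)/k$ if $d=2$ and $\hG(k)=3(\sin k-k\cos k)/k^{3}$ if $d=3$.
If $j_{1}<j_{2}<\cdots$ are the positive zeros of $\hG$, then
\[
\hG(k)=\prod_{n}\Big(1-\frac{k^{2}}{j_{n}^{2}}\Big),\qquad
\hG''+\frac{d+1}{k}\hG'+\hG=0 .
\]
The function $\ell(k)=k\hG'(k)/\hG(k)=\sum_{n}2k^{2}/(k^{2}-j_{n}^{2})$
decreases from $+\infty$ to $-\infty$ on $(j_{1},j_{2})$. Let $k_{0}$ be the
solution of $\ell(k)=\tau k^{2}$ in this interval, and put
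$\lambda=\tau k_{0}^{2}$. Then $\hK(k_{0})<0$, $\hK'(k_{0})=0$ and
\[
f(t)=\frac{\hG(k_{0}t)}{\hG(k_{0})}\,e^{-\lambda(t^{2}-1)/2}.
\]
We use the following rounded values at two test points $k_{\pm}$, and a
constant $c_{d}$.
\[
\begin{array}{c|ccc|cc|cc|c|c}
d&j_{1}&j_{2}&j_{3}&k_{-}&k_{+}&\ell(k_{-})&\ell(k_{+})&k_{+}|\hG'(k_{+})|&c_{d}\\
\hline
2&3.832&7.016&10.173&4.7&4.8&2.54&1.87&0.2321&0.067\\
3&4.493&7.725&10.904&5.3&5.4&3.20&2.37&0.1892&0.040
\end{array}
\]
Since $\ell(k_{+})<k_{+}^{2}/9$, we have $k_{0}<k_{+}$. Distinguishing the
cases $k_{0}\leq k_{-}$ and $k_{0}>k_{-}$, we get
$\lambda\geq\min(\ell(k_{-}),k_{-}^{2}/9)\geq2.45$.

On $(j_{1},k_{+}]$ both $\hG$ and $\hG'$ are negative, so
$(k\hG')'=-d\,\hG'-k\hG>0$. Therefore
$\lambda|\hG(k_{0})|=k_{0}|\hG'(k_{0})|\geq k_{+}|\hG'(k_{+})|$. By the
differential equation, $(\hG^{2}+\hG'^{2})^{1/2}$ is nonincreasing. At $k=9$ it
is less than $0.0634$ if $d=2$ and less than $0.0357$ if $d=3$. Using the
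equation again for $\hG''$, we find $|\hG|,|\hG'|,|\hG''|\leq c_{d}$ on
$[9,\infty)$. Hence, for $k_{0}t\geq9$ and $i=0,1,2$,
\begin{equation}\label{tail}
|f^{(i)}(t)|\leq0.29\,\lambda\,(k_{0}+\lambda t)^{i}e^{-\lambda(t^{2}-1)/2}.
\end{equation}
This applies when $t\geq2.4$. The right side divided by $(4t)^{i}e^{-t^{2}}$ is
then at most
\[
0.29\,\lambda\Big(\frac{2.25+\lambda}{4}\Big)^{2}e^{5.76-2.38\lambda},
\]
which decreases for $\lambda\geq2.45$ and is less than $0.92$ at
$\lambda=2.45$. This proves (H2).

If $k_{0}t\in[0,j_{1}]\cup[j_{2},j_{3}]$, then $f(t)\leq0$. If
$k_{0}t\geq j_{3}$, then $t>2$ and \eqref{tail} gives $f(t)<0.02$. If
$k_{0}t\in(j_{1},j_{2})$, the product formula gives
$(\log f)''\leq-\lambda-k_{0}^{2}/(j_{2}-j_{1})^{2}\leq-3$. This proves (H1).
\fproof

\begin{theorem}\label{harvest}
Let $d\in\{2,3\}$ and $K=K_{\theta,\tau}$ with $\tau\geq\theta^{2}/9$.
\begin{description}
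\item[(a)] Theorems \ref{main}, \ref{suff} and \ref{nec} apply. The optimal
width satisfies $0.65\,\theta<w_{*}<0.83\,\theta$ if $d=2$, and
$0.58\,\theta<w_{*}<0.70\,\theta$ if $d=3$.
\item[(b)] In every lake, with $\kappa=0$, every admissible control satisfies
\eqref{upper}. If $|\beta|^{2}\leq\alpha/3$ and $\log u_{0}\in L^{1}(D)$, then
for each direction $\nu$ there is a strip pattern $A$ of width $w_{*}$ and
normal $\nu$ such that the control $\widehat\xi$ that keeps $D\setminus A$
empty satisfies
\[
J_{T}(\widehat\xi)\geq\alpha T\big(Y_{*}|D|-21\,\Pi(D)\big)
-20\int_{D}|\log u_{0}|dx .
\]
\end{description}
\end{theorem}

\dproof
Part (a) follows from Lemma \ref{ball} and $j_{1}<\theta k_{0}<k_{+}$.

For (b), note that \eqref{balance} holds with $|D|\Y(u)$ replaced by
$Q(u)=\int_{D}(1-u)\ou$. Let $\chi_{*}=2\one_{A}-1$ for a pattern of width
$w_{*}$, and let $c(y)=\langle\chi_{*}\,\chi_{*}(\cdot+y)\rangle$. Then
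$|c|\leq1$ and $\int Kc=1-4Y_{*}$.

For the upper bound, place $D$ in a large torus that $A$ fits, and replace $K$
by its periodisation. This can only increase $Q$. In this paragraph $D^{c}$,
$Q$ and $\Pi$ refer to the torus. Put $\chi=(2u-1)\one_{D}$. Theorem \ref{main}
says that $\langle g\,K*g\rangle\geq1-4Y_{*}$ whenever $|g|\leq1$. Apply this
to $g=\chi+\one_{D^{c}}\chi_{*}(\cdot+z)$ and average over $z$. The cross terms
vanish, and we obtain
\[
(\chi,K*\chi)\geq(1-4Y_{*})|D|+\int_{D}\int_{D^{c}}(Kc)(x-y)\,dy\,dx
\geq(1-4Y_{*})|D|-\Pi .
\]
Therefore $4Q(u)=|D|-\Pi-(\chi,K*\chi)\leq4Y_{*}|D|$.

For the lower bound, the average of $Q(\one_{A\cap D})$ over the translates of
$A$ is
\[
\frac14\int_{D}\int_{D}K(x-y)(1-c(x-y))\,dy\,dx\geq Y_{*}|D|-\frac12\Pi(D).
\]
Choose a translate that does at least this well. Repeat the proof of Theorem
\ref{suff}(iii) with $A\cap D$ in place of $A$. Since
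$K*\one_{A\cap D}\geq0.22-K*\one_{D^{c}}$, inequalities \eqref{entropy} and
\eqref{symm} give
\[
\frac{\alpha}{20}\,\E\int_{0}^{T}\|u(t)-\one_{A\cap D}\|_{L^{1}}dt\leq
\int_{D}|\log u_{0}|+\alpha T\,\Pi(D).
\]
As $Q$ is $1$-Lipschitz in $L^{1}$, the claim follows.
\fproof

In words, the strategy is the following.
\begin{itemize}
\item Divide the habitat into parallel strips of width $w_{*}$.
\item Clear every second strip at time $0$, and afterwards take each recruit
that lands there.
\item Never harvest the other strips.
\end{itemize}

\begin{remark}[Other kernels]\rm
Let $G$ be any compactly supported radial probability density, and let
$K=e^{\tau\Delta/2}G$. If $\hG\geq0$, then $\Y\leq1/4$ by Parseval's identity,
so no pattern beats $u\equiv1/2$. Otherwise (H) holds for all large $\tau$.

To see this, let $j=\inf\{k>0:\hG(k)<0\}$. By analyticity, $\hG$ has a zero of
finite order $n$ at $j$, and on some interval $(j,j+2\delta]$ it is negative
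with $\log|\hG|$ concave. For large $\tau$, $\hK$ has a critical point
$k_{0}\in(j,j+\delta)$ with $k_{0}-j\sim n/(\tau j)$. Hence
$|f^{(i)}(t)|\leq C\tau^{n+2}t^{i}e^{-\tau k_{0}^{2}(t^{2}-1)/2}$ for
$t\geq1$. This gives (H2), and also $f<1/20$ for $k_{0}t\geq j+2\delta$. Since
$f\leq0$ for $k_{0}t\leq j$ and $(\log f)''\leq-\tau k_{0}^{2}$ in between,
(H1) follows.

The gain over $1/4$ is about $2.8\%$ for the disc with $\tau=\theta^{2}/9$, and
it tends to zero as $\tau\to\infty$. It is about $11\%$ for the planar ring
kernel $K(y)=\pi^{-1}|y|^{2}e^{-|y|^{2}}$. There $\hK(k_{0})=-e^{-2}$ and
$f(t)=(2t^{2}-1)e^{2-2t^{2}}$. Condition (H) holds because $(\log f)''\leq-4$
where $f>0$, and $|f^{(i)}|\leq(4t)^{i}f\leq(4t)^{i}e^{-t^{2}}$ for $t\geq2.4$.
\end{remark}

The unsmoothed mean of \cite{AHO} does not satisfy (H2), and we do not know
whether strips are exactly optimal for it. Our method gives the following.

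\begin{theorem}\label{tophat}
Let $d=2$ and $K=G_{\theta}$. Then $4\Y(u)\leq1.113$ for all $u$ with values in
$[0,1]$ on any torus, whereas $4Y(w)\geq1.105$ for
$w=\theta\sqrt{1-2^{-2/3}}$. Hence, if $\kappa=0$, $u_{0}\equiv1$ and a pattern
of this width fits $D$, the control \eqref{policy} earns more than $99\%$ of
$\sup J_{T}$.
\end{theorem}

\dproof
Take $\theta=1$. The marginal density of $G_{1}$ is $\frac2\pi\sqrt{1-s^{2}}$.
The autocorrelation of the square wave is $1-2|s|/w+4(|s|-w)^{+}/w$ for
$|s|\leq1$. Integrating, and using $(1-w^{2})^{3/2}=\frac12$, we get
\[
4Y(w)=\frac8\pi\big(\arccos w-w\sqrt{1-w^{2}}\big)=1.1053\ldots
\]
The minimum of $\hG$ is at $k_{0}=5.1356\ldots$, and $\hG(k_{0})>-0.1323$. Let
$M_{1}\in[0,1]$ be the function in \eqref{M1} below. We claim that
\[
-\hG(k)\leq0.028+0.1043\,M_{1}(k/k_{0}).
\]
Only the intervals where $\hG<0$ need checking. On $(j_{1},j_{2})$ the product
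formula gives $(\log f)''\leq-8k_{0}^{2}/(j_{2}-j_{1})^{2}\leq-3$. So
$f\leq M_{1}$ by \eqref{sinc}, and $-\hG\leq0.1323\,M_{1}$. On $[j_{3},12.58]$
we have $-\hG\leq0.0401$ and $k/k_{0}\in[1.98,2.45]$, whence
$M_{1}\geq M_{1}(2.45)>0.13$. On $[12.58,j_{4}]$ we have
$-\hG\leq-\hG(12.58)<0.025$. All later minima of $\hG$ exceed $-0.021$, since
the first of them does and the extrema decrease in modulus. This proves the
claim. By Parseval's identity and \eqref{M1},
$4\Y(u)\leq1.028+0.1043\cdot8/\pi^{2}<1.113$.
\fproof

\section{Existence and uniqueness of space-mean maximum cuts}

In this section we prove Theorem \ref{main}. Sums over $n$ or $l$ run over odd
integers.

We first choose the width. Let $\sigma$ maximise
$S(\sigma)=\sum_{n\geq1}f(n\sigma)/n^{2}$ on $[0.9,1.1]$. By (H2),
$|S-f|<10^{-4}$ on this interval. Hence $S(\sigma)\geq0.9999$ and
$f(\sigma)\geq0.9998$. By (H1), $\log f(\sigma)\leq-\frac32(\sigma-1)^{2}$, so
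$|\sigma-1|<0.012$ and $S'(\sigma)=0$. Using (H1) and (H2) once more,
\[
3f(\sigma)|\sigma-1|\leq|f'(\sigma)|\leq\sum_{n\geq3}4\sigma
e^{-n^{2}\sigma^{2}}<7\cdot10^{-4}.
\]
Thus $|\sigma-1|<3\cdot10^{-4}$. Define $w_{*}=\pi/(\sigma k_{0})$ and
$Y_{*}=Y(w_{*})=\frac14+\frac{2}{\pi^{2}}|\hK(k_{0})|S(\sigma)$. They satisfy
the two estimates displayed in the theorem.

From now on $w_{*}$ is the unit of length. Put
\[
F(t)=\frac{\hK(\pi t)}{\hK(\pi)}=\frac{f(\sigma t)}{f(\sigma)} .
\]
Then $F$ is even, $F(1)=1$, and
\begin{equation}\label{stat}
\sum_{n\geq1}\frac{F'(n)}{n}=0,\qquad
|F^{(i)}(t)|\leq1.002\,(4t)^{i}e^{-0.999t^{2}}\quad(t\geq\tfrac52,\ i=0,1,2).
\end{equation}
In particular, with $\eta=F'(1)$,
\begin{equation}\label{sums}
\sum_{n\geq3}n^{3}|F(n)|\leq0.0034,\qquad\sum_{n\geq3}n^{3}|F'(n)|\leq0.041,
\qquad|\eta|\leq0.001 .
\end{equation}
The spectrum of a strip pattern lies at the odd values of $t$. We therefore
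interpolate $F$ and $F'$ at these points by
\[
M(t)=\frac{4}{\pi^{2}}\cos^{2}\frac{\pi t}{2}\sum_{n\in2\mathbb Z+1}h_{n}(t),
\qquad h_{n}(t)=\frac{F(n)+F'(n)(t-n)}{(t-n)^{2}} .
\]

\begin{lemma}\label{major}
$M(t)\geq F(t)$ for $t\geq0$, with equality exactly at the odd integers.
\end{lemma}

\dproof
Equality at odd integers is clear, so suppose that $t$ is not one of them.

Let first $t\leq\frac52$, and put $y=t-1$. We have $h_{-1}(t)>0.08$, while by
\eqref{sums},
\[
\sum_{|n|\geq3}|h_{n}(t)|\leq\sum_{n\geq3}\big(8|F(n)|+4|F'(n)|\big)<0.01 .
\]
So the whole sum exceeds its term $h_{1}$. Next,
\begin{equation}\label{sinc}
\Big(\frac{\sin(\pi y/2)}{\pi y/2}\Big)^{2}\geq e^{-1.1y^{2}},\qquad
|y|\leq\tfrac32 .
\end{equation}
Indeed, minus the logarithm of the left side is a power series in $y^{2}$ with
positive coefficients and no constant term, so it suffices to check
$y=\frac32$. It follows that
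\[
M(t)>e^{-1.1y^{2}}(1+\eta y)\geq e^{\eta y-1.2y^{2}}>0.06 .
\]
If $\sigma t\notin I$, then $F(t)<0.06$. If $\sigma t\in I$, then (H1) gives
$\log F(t)\leq\eta y-\frac32\sigma^{2}y^{2}$. In both cases $F(t)<M(t)$.

Now let $t>\frac52$, and let $n\geq3$ be an odd integer nearest to $t$. Since
$\sum_{l}(t-l)^{-2}=\pi^{2}/(4\cos^{2}(\pi t/2))$, the difference $M(t)-F(t)$
has the sign of
\[
t^{2}(h_{1}+h_{-1})+t^{2}\Big(h_{n}-\frac{F(t)}{(t-n)^{2}}\Big)
-t^{2}F(t)\sum_{l\neq n}\frac1{(t-l)^{2}}+t^{2}\sum_{|l|\geq3,\ l\neq n}h_{l}.
\]
The first term equals
$\frac{2t^{2}}{t^{2}-1}\big(\frac{t^{2}+1}{t^{2}-1}+\eta\big)\geq1.99$. We
bound the other three in absolute value. Let $s=\min(t,n)$, so that
$\frac52\leq s\leq t\leq s+1$. By Taylor's formula and \eqref{stat}, the second
term is at most $8.016\,s^{2}(s+1)^{2}e^{-0.999s^{2}}<1.2$. The third is at
most $\frac{\pi^{2}}4t^{2}|F(t)|<0.04$. In the fourth, pair $l$ with $-l$. For
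$l\geq3$ with $l\neq n$ we have $|t-l|\geq1$, hence $t/|t-l|\leq l+1$ and
\[
t^{2}|h_{l}+h_{-l}|\leq2(l+1)^{2}\big(|F(l)|+|F'(l)|\big).
\]
The unpaired term $t^{2}|h_{-n}|$ obeys the same bound with $l=n$. By
\eqref{sums}, the fourth term is less than $0.06$. The total is positive.
\fproof

Let $\mathcal T=\{(a,b):a,b>0,\ a+b<1\}$. For a bounded symmetric function $P$
on $\overline{\mathcal T}$ define
\[
\Lambda P(t)=2\int_{0}^{1-t}bP(t,b)\,db-\frac1t\int_{0}^{t}a(t-a)P(a,t-a)\,da .
\]
By Fubini's theorem, every continuous $\gamma$ on $[0,1]$ satisfies
\begin{equation}\label{dual}
\int_{0}^{1}t\,\Lambda P(t)\gamma(t)\,dt=\iint_{\mathcal T}ab\,P(a,b)
\big[\gamma(a)+\gamma(b)-\gamma(a+b)\big]da\,db .
\end{equation}
The choice $\gamma(t)=t$ shows that $\int_{0}^{1}t^{2}\Lambda P\,dt=0$. Put
\[
\psi_{n}(t)=\cos\pi nt+\pi n(1-t)\sin\pi nt .
\]

\begin{lemma}\label{cert}
Suppose that $\psi\in C^{2}[0,1]$ satisfies
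\[
\int_{0}^{1}t^{2}\psi(t)dt=0,\qquad\sup_{[0,1]}|\psi''-\psi_{1}''|\leq0.8,
\qquad|\psi(1)+1|\leq0.06 .
\]
Then $\psi=\Lambda P$ for a bounded symmetric $P$ that is strictly positive on
$\mathcal T$.
\end{lemma}

\dproof
We subtract the image of a nonnegative polynomial so that a convex function
remains, and then represent that function by solving an ODE. With $r=a+b$ and
$p=ab$, let
\begin{align*}
P_{0}&=\tfrac12+p\,q(r)+p^{2}(789r^{2}-564r)-180p^{3},\\
q(r)&=567-3469r+7350r^{2}-6229r^{3}+1767r^{4}.
\end{align*}

\emph{Step 1: $P_{0}\geq0$.} Since $0\leq p\leq r^{2}/4$,
\[
P_{0}\geq\tfrac12(1-16p)^{2}+p\big[q(r)+16+p(744r^{2}-564r-128)\big].
\]
The bracket is affine in $p$. With $v=2r-1\in[-1,1]$, sixteen times its values
at $p=0$ and at $p=r^{2}/4$ are
\begin{gather*}
285+742v+2628v^{2}-5390v^{3}+1767v^{4},\\
61+384v+2770v^{2}-4928v^{3}+1953v^{4}.
\end{gather*}
Both polynomials are positive. For $v\leq0$, the last two terms are nonnegative
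and the first three form a quadratic with negative discriminant. For
$0<v\leq1$, divide by $v^{3}$. The quotients decrease in $v$, because the
coefficient of $v^{2}$ exceeds that of $v^{4}$, and at $v=1$ they equal $32$
and $240$.

\emph{Step 2: $\varphi=\psi-\Lambda P_{0}$ is convex and $\varphi(1)<0$.} From
\[
\Lambda(p^{j-1}r^{i})(t)=2t^{j-1}\int_{t}^{1}(r-t)^{j}r^{i}dr
-\frac{(j!)^{2}}{(2j+1)!}\,t^{2j+i}
\]
we obtain
\[
\Lambda P_{0}(t)=\tfrac12+\tfrac{463}{42}t-\tfrac{313}{20}t^{2}
-\tfrac{31}{2}t^{3}+\tfrac{93}{5}t^{4}+\tfrac{59}{5}t^{5}-15t^{6}
+\tfrac{304}{105}t^{7}+\tfrac{11}{28}t^{8}.
\]
Thus $\Lambda P_{0}(1)=-\frac{197}{210}$, and
$\varphi(1)\leq0.06-\frac{13}{210}<0$. Now put $v=2t-1$ and $y=\pi v/2$. Then
\begin{align*}
(\Lambda P_{0})''={}&-16.48125+62.1625v+18.70625v^{2}-38.125v^{3}\\
&-3.96875v^{4}+5.8625v^{5}+0.34375v^{6}.
\end{align*}
On the other hand, $\psi_{1}''=\pi^{2}\big(3\sin y-(\frac\pi2-y)\cos y\big)$.
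By its Taylor series, for $|v|\leq1$ it differs by less than $0.035$ from
\[
-15.5031+62.0126v+19.1262v^{2}-38.2525v^{3}-3.9327v^{4}+6.2923v^{5}
+0.3235v^{6}-0.4621v^{7}.
\]
So $\psi_{1}''-(\Lambda P_{0})''$ differs by less than $0.05$ from
\[
0.98+(-0.15v+0.42v^{2}-0.13v^{3})+(0.04v^{4}-0.02v^{6})+(0.43v^{5}-0.46v^{7}).
\]
The first bracket is at least $-0.15|v|+0.29v^{2}\geq-0.02$. The second is
nonnegative. The third is at least $-0.09$, because
$|v|^{5}(1-v^{2})\leq\frac18$. Hence $\psi_{1}''-(\Lambda P_{0})''\geq0.82$,
and $\varphi''\geq0$.

\emph{Step 3: representation of $\varphi$.} For $0<t\leq1$ define
\[
z(t)=-\varphi(1)t^{2}+\frac17\int_{0}^{1}\Big[\min\Big(\frac{s^{4}}{t^{5}},
\frac{t^{2}}{s^{3}}\Big)-s^{4}t^{2}\Big]\varphi''(s)\,ds .
\]
The bracket is nonnegative, so $z>0$. Moreover $z$ is bounded,
$z(1)=-\varphi(1)$, and differentiation gives $10z-4tz'-t^{2}z''=\varphi''$.
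For $P_{1}(a,b)=6z(a+b)$ we have
\[
\Lambda P_{1}(t)=12\int_{t}^{1}(r-t)z(r)\,dr-t^{2}z(t).
\]
Therefore $(\Lambda P_{1})''=\varphi''$ and $\Lambda P_{1}(1)=\varphi(1)$, so
$\varphi-\Lambda P_{1}$ is a multiple of $1-t$. Its integral against $t^{2}$
vanishes, so it is zero. Take $P=P_{0}+P_{1}$.
\fproof

\noindent\textbf{Proof of Theorem \ref{main}. Existence.} Let $u$ be periodic
with values in $[0,1]$, and write $\chi=2u-1=\sum_{k}\chi_{k}e^{ik\cdot x}$.
Let $\mu=\sum_{k}|\chi_{k}|^{2}\delta_{|k|/\pi}$, a measure of mass at most $1$
on $[0,\infty)$. By Parseval's identity,
\begin{equation}\label{pars}
4\Y(u)=1-\langle\chi\,K*\chi\rangle=1+|\hK(\pi)|\int F\,d\mu .
\end{equation}
If $d=2$, regard $\chi$ as a function on $\R^{3}$ that does not depend on
$x_{3}$. With $de$ the uniform probability measure on $S^{2}$, put
\[
\gamma(r)=1-\int_{S^{2}}\langle\chi\,\chi(\cdot+re)\rangle\,de
=1-\int\frac{\sin\pi tr}{\pi tr}\,d\mu(t).
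\]
This function is continuous. Writing $\chi_{-}=\chi(\cdot-ae)$ and
$\chi_{+}=\chi(\cdot+be)$, we have
\begin{equation}\label{tri}
\gamma(a)+\gamma(b)-\gamma(a+b)=\int_{S^{2}}\big\langle1-\chi_{-}\chi
-\chi\chi_{+}+\chi_{-}\chi_{+}\big\rangle\,de\geq0 .
\end{equation}
Indeed, the expression averaged is affine in each of $\chi_{-},\chi,\chi_{+}$.
At a vertex of the cube $[-1,1]^{3}$ it equals $4$ if
$\chi_{-}=\chi_{+}=-\chi$, and $0$ otherwise.

Termwise integration shows that $M(t)=2\int_{0}^{1}g(r)\cos(\pi tr)\,dr$, where
\[
g(r)=\sum_{n\geq1}\Big[2F(n)(1-r)\cos\pi nr-\frac2\pi F'(n)\sin\pi nr\Big].
\]
Since $g(1)=0$, integration by parts gives
\begin{equation}\label{Mpsi}
M(t)=4\int_{0}^{1}r\psi(r)\frac{\sin\pi tr}{\pi tr}\,dr,\qquad
\psi=-\frac{g'}2=\sum_{n\geq1}\big[F(n)\psi_{n}(r)+nF'(n)\cos\pi nr\big].
\end{equation}
We check the hypotheses of Lemma \ref{cert}. For odd $n$ we have
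$\int_{0}^{1}r(1-r)\cos\pi nr\,dr=0$. So by \eqref{stat},
\[
\int_{0}^{1}r^{2}\psi\,dr=\int_{0}^{1}rg\,dr
=-\frac2{\pi^{2}}\sum_{n\geq1}\frac{F'(n)}n=0 .
\]
For $n\geq3$ we have $|\psi_{n}''|\leq3\pi^{2}n^{2}+\pi^{3}n^{3}\leq41n^{3}$.
So by \eqref{sums},
\[
|\psi''-\psi_{1}''|\leq41\cdot0.0034+\pi^{2}\cdot0.042<0.6,\qquad
|\psi(1)+1|<0.01 .
\]
Hence $\psi=\Lambda P$ with $P>0$ on $\mathcal T$.

By \eqref{Mpsi}, $\int M\,d\mu=M(0)-4\int_{0}^{1}r\psi\gamma\,dr$. By
\eqref{stat}, $M(0)=\frac8{\pi^{2}}\sum_{n\geq1}F(n)/n^{2}$, so that
$4Y_{*}=1+|\hK(\pi)|M(0)$. Combining this with \eqref{dual} and \eqref{pars},
we arrive at
\begin{equation}\label{identity}
\frac{4(Y_{*}-\Y(u))}{|\hK(\pi)|}=\int(M-F)\,d\mu
+4\iint_{\mathcal T}ab\,P\,\big[\gamma(a)+\gamma(b)-\gamma(a+b)\big]da\,db .
\end{equation}
Both terms are nonnegative, by Lemma \ref{major} and \eqref{tri}. Thus
$\Y(u)\leq Y_{*}$, and strip patterns of width $w_{*}$ are maximisers.

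The same argument with $\psi=\psi_{1}$ does not involve $K$. It gives, for any
unit of length, the inequality used in Theorem \ref{tophat}:
\begin{equation}\label{M1}
\int M_{1}\,d\mu\leq\frac8{\pi^{2}},\qquad
M_{1}(t)=\frac4{\pi^{2}}\cos^{2}\frac{\pi t}2\,
\Big[\frac1{(t-1)^{2}}+\frac1{(t+1)^{2}}\Big].
\end{equation}

\noindent\textbf{Uniqueness.} Suppose that $\Y(u)=Y_{*}$. By \eqref{identity},
$\mu$ is carried by the odd integers, and equality holds in \eqref{tri} on
$\overline{\mathcal T}$. Taking $a=b=0$ gives $\gamma(0)=0$, that is,
$|\chi|=1$ a.e. The spatial average in \eqref{tri} is continuous in $e$, so it
vanishes for every $e$. Thus for every unit vector $e$ and every
$(a,b)\in\overline{\mathcal T}$,
\begin{equation}\label{noalt}
\chi(x-ae)=\chi(x+be)\quad\Longrightarrow\quad\chi(x)=\chi(x+be),
\qquad\text{for a.e. }x.
\end{equation}
Let $E_{\pm}\subset\R^{d}$ be the sets of density points of $\{\chi=\pm1\}$.
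If $x-ae$ and $x+be$ lie in $E_{+}$, then \eqref{noalt}, applied at almost
every point near $x$, shows that $x\in E_{+}$. The same holds for $E_{-}$. So
in every open ball of diameter $1$, the sets $E_{+}$ and $E_{-}$ are convex and
disjoint, and they cover the ball up to a null set. By the separation theorem,
$\chi$ is a.e.\ equal in that ball to a constant or to the sign of an affine
function.

The support of $\nabla\chi$ therefore meets each such ball in the empty set or
in one full hyperplane section. Continuing through overlapping balls, we see
that it is a union of whole hyperplanes. No two of them meet the same ball, so
they are parallel and at mutual distance at least $1$. There is at least one,
since $\mu(\{0\})=0$. Let $\nu$ be their unit normal. Then $\chi$ depends only
on $x\cdot\nu$, and its frequencies are $\pi n\nu$ with $n$ odd. Hence
$\chi(x+\nu)=-\chi(x)$, and consecutive hyperplanes are at distance exactly
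$1$. This shows that $u=\one_{A}$ for a strip pattern $A$ of width $w_{*}$.
Applied to strips of any other width, it also shows that $w_{*}$ is the unique
maximiser of $Y$.

Finally, $\hK(\pi)$ is an average of values of $J_{0}(s)$ if $d=2$, and of
$(\sin s)/s$ if $d=3$. Hence $-0.41<\hK(\pi)<0$. The Fourier series of
$\one_{A}$ and \eqref{sums} give
\[
K*\one_{A}\geq\frac12-\frac2\pi|\hK(\pi)|\sum_{n\geq1}\frac{|F(n)|}{n}>0.22 .
\]
\fproof

\end{document}
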